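# Almost everywhere and strong convergence of a self-adaptive inertial Tseng's extragradient method with friction for pseudomonotone variational inequalities and fixed point problems in $L^2$

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a variational inequality with a Lipschitz pseudomonotone operator and a fixed point problem for a demicontractive mapping $U$ on $L^2(\mu)$. We assume that they have a common solution and that $I-U$ is closed at zero. We replace the viscosity step of the self-adaptive inertial Tseng's method by an explicit pointwise *friction* step. With summable inertial terms, the iterates converge to a common solution in norm and almost everywhere, and their pointwise $r$-variation belongs to $L^2$ for every $r>2$. No order preservation, weak continuity or demiclosedness is assumed. Without inertia, convergence is linear under a local error bound. The same friction step makes every quasi-nonexpansive iteration with a common fixed point in $L^p$, $1<p<\infty$, converge in norm and almost everywhere. Finally, on $L^2[0,1]$, no deterministic method based on operator evaluations can guarantee convergence to a solution with finite pointwise $2$-variation, or almost everywhere convergence to the minimum-norm solution.

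**Keywords:** Tseng's extragradient method, pseudomonotone, demicontractive, almost everywhere convergence, strong convergence, variation inequality, play operator

**MSC 2020:** 47J25, 65K15, 47H25, 47J40

## 1 Introduction

Let $(S,\Sigma,\mu)$ be a measure space and let $H=L^2(\mu)$ be the space of real square integrable functions. Every real Hilbert space takes this form once an orthonormal basis is chosen. Given a nonempty closed convex set $C\subset H$ and an operator $A:H\to H$, the variational inequality problem (VIP) asks for $q\in C$ with

$$\langle Aq,x-q\rangle\ge0,\quad\forall x\in C.\tag{1}$$

Its solution set is written $VI(C,A)$. Given also a mapping $U:H\to H$ with fixed point set $F(U)$, we seek a point of

$$\Omega=VI(C,A)\cap F(U).\tag{2}$$

The basic methods for (1) are the extragradient method of Korpelevich [2] and the method of Tseng [3]:

$$y_n=P_C(x_n-\psi Ax_n),\qquad x_{n+1}=y_n-\psi(Ay_n-Ax_n).$$

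With suitable step sizes they are Fejér monotone, that is, no step increases the distance to a solution. Fejér monotone iterations need not converge in norm [4,5]. The established remedies tie the iteration to an anchor. They include Halpern's method [6], the viscosity method [7], and the Haugazeau-type principle of Bauschke and Combettes [8].

Building on Thong and Hieu [9], Uzor, Alakoya and Mewomo [1] proposed the following scheme for (2):

$$\begin{cases}u_n=x_n+\delta_n(x_n-x_{n-1}),\\ y_n=P_C(u_n-\psi_nAu_n),\quad z_n=y_n-\psi_n(Ay_n-Au_n),\\ x_{n+1}=\alpha_n\gamma f(u_n)+(I-\alpha_nD)[(1-\beta_n)z_n+\beta_nUz_n].\end{cases}\tag{3}$$

Here $f$ is a contraction, $D$ is strongly positive, $\psi_n$ is self-adaptive, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. They obtained norm convergence when $A$ is pseudomonotone, Lipschitz and sequentially weakly continuous, and $U$ is demicontractive with $I-U$ demiclosed at zero.

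The infinite dimensional experiment in [1] takes place in $L^2[0,1]$. There the iterates are functions, and norm convergence does not ensure that their values $x_n(\omega)$ converge at even one point. We therefore ask: *is there a method for (2) whose iterates converge almost everywhere (a.e.)?*

The closest earlier results belong to ergodic theory, and they need structure beyond Hilbert geometry. Akcoglu [10] proved a.e. convergence of the averages of a *positive* linear contraction on $L^p$, $1<p<\infty$. Burkholder [11] showed that positivity cannot be dropped in $L^2$. For nonlinear mappings, Krengel [12] found divergent Cesàro means even when order is preserved. The positive results of Lin and Wittmann [13,14] concern modified averages of order preserving mappings with contractivity in $L^1$ and $L^\infty$.

We answer the question affirmatively without any such structure. The new method has the following features.

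(i) It converges in norm and a.e., and satisfies the $r$-variation inequality, $r>2$, that Lépingle [15] proved for martingales (Theorem 4.5).

(ii) It needs no weak continuity of $A$, and demiclosedness of $I-U$ is relaxed to closedness at zero.

(iii) It has no parameter $\alpha_n\to0$. Without inertia, it converges linearly under a local error bound (Theorem 4.6).

(iv) It rests on a general principle that applies to any Fejér monotone step in $L^p$, $1<p<\infty$ (Theorem 4.4).

(v) On $L^2[0,1]$, no deterministic method can reach the exponent $r=2$, or guarantee a.e. convergence to the minimum-norm solution. In particular, (3) can diverge a.e. (Theorem 5.2).

The friction step is assembled from the *play operators* of hysteresis theory, combined as in the Prandtl–Ishlinskii model [16]. Their energy dissipation and their relation to truncated variation are known [16,17]. The argument also draws on Moreau's observation that a fixed point set with interior forces strong convergence [18], and on pathwise proofs of Doob's inequalities [19]. Adly and Attouch [20] used dry friction to obtain trajectories of finite length that end at approximate critical points. Here friction acts only on auxiliary variables, and the limit is an exact solution.

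Section 2 collects the tools, Section 3 states the algorithm, and Section 4 proves its convergence. Section 5 constructs the examples behind (v), and Section 6 concludes.

## 2 Preliminaries

Maxima, minima and medians of functions are taken pointwise.

**Definition 2.1.** An operator $A:H\to H$ is *pseudomonotone on $C$* if $\langle Ay,x-y\rangle\ge0$ implies $\langle Ax,x-y\rangle\ge0$ for $x,y\in C$. A mapping $U$ with $F(U)\neq\emptyset$ is *$\tau$-demicontractive*, $0\le\tau<1$, if

$$\|Ux-q\|^2\le\|x-q\|^2+\tau\|x-Ux\|^2\quad\text{for all }x\text{ and all }q\in F(U).$$

It is *quasi-nonexpansive* if this holds with $\tau=0$. We call $I-U$ *closed at zero* if $x_n\to x$ and $x_n-Ux_n\to0$, both in norm, imply $Ux=x$.

Closedness at zero follows either from continuity of $U$ or from demiclosedness.

**Definition 2.2.** The *$r$-variation* of a real sequence $(t_n)$ is

$$V_r(t)=\sup_{N,\ n_0<\dots<n_N}\Big(\sum_{k=1}^N|t_{n_k}-t_{n_{k-1}}|^r\Big)^{1/r}.$$

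For a sequence of functions $(x_n)$, the function $V_r(x)$ is defined pointwise.

A sequence with finite $r$-variation converges, and $\sup_n|x_n-x_1|\le V_r(x)$.

**Lemma 2.3.** (cf. [1,3]) *Let $A$ be pseudomonotone on $C$, let $U$ be $\tau$-demicontractive, and let $q\in\Omega$.*

(a) *If $\psi>0$, $y=P_C(u-\psi Au)$ and $z=y-\psi(Ay-Au)$, then*
$$\|z-q\|^2\le\|u-q\|^2-\|u-y\|^2+\psi^2\|Au-Ay\|^2.$$

(b) *If $z\in H$ and $\beta\in[0,1]$, then*
$$\|(1-\beta)z+\beta Uz-q\|^2\le\|z-q\|^2-\beta(1-\tau-\beta)\|z-Uz\|^2.$$

**Proof.** We have $u-z=(u-\psi Au-y)+\psi Ay$. The projection inequality and pseudomonotonicity give $\langle u-z,y-q\rangle\ge0$. Part (a) now follows from

$$\|u-q\|^2-\|z-q\|^2=\|u-y\|^2-\|z-y\|^2+2\langle u-z,y-q\rangle.$$

The left side of (b) equals $(1-\beta)\|z-q\|^2+\beta\|Uz-q\|^2-\beta(1-\beta)\|z-Uz\|^2$, and Definition 2.1 applies. □

The next two results are used only in Section 5.

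**Lemma 2.4.** (Menshov [21]) *There are an orthonormal sequence $(e_i)$ in $L^2[0,1]$ and $(a_i)\in\ell^2$ such that $\sum a_ie_i$ diverges a.e.*

**Lemma 2.5.** *There is $(\alpha_k)\in\ell^2$ such that, for independent symmetric signs $\epsilon_k$, the partial sums of $\sum\alpha_k\epsilon_k$ almost surely have infinite $2$-variation.*

**Proof.** By [22], the squared $2$-variation of the first $N$ steps of a simple random walk is almost surely asymptotic to $2N\log\log N$. Choose $N_l$ so that for $N=N_l$ it exceeds $4^lN_l$ with probability at least $1/2$. Let the $l$th block of $(\alpha_k)$ consist of $N_l$ terms equal to $2^{-l}N_l^{-1/2}$. Then $\sum\alpha_k^2<\infty$. The blocks are independent, and each contributes at least $1$ to the squared variation with probability at least $1/2$. Almost surely, infinitely many of them do so. □

## 3 Proposed algorithm

We work under the following conditions.

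**Condition A**

(A1) $C$ is a nonempty closed convex subset of $H=L^2(\mu)$, and $\Omega\ne\emptyset$.

(A2) $A$ is $L$-Lipschitz continuous on $H$ and pseudomonotone on $C$.

(A3) $U:H\to H$ is $\tau$-demicontractive, and $I-U$ is closed at zero.

**Condition B**

(B1) $\varepsilon_n\ge0$ and $\sum\varepsilon_n<\infty$.

(B2) $\{\beta_n\}$ lies in a compact subinterval of $(0,1-\tau)$.

Put $J_n=\lfloor\log_2n\rfloor$ and

$$w_j=\frac1{(j+2)(j+3)}\quad(j\ge0),\qquad\text{so that}\qquad w_0=\frac16,\quad\sum_{j\ge1}w_j=\frac13.$$

**Algorithm 3.1.** Inertial Tseng's method with friction

**Step 0.** Choose $\psi_1>0$, $\phi\in(0,1)$ and $x_0,x_1\in H$. Set $l_1=h_1=x_1$ and $n=1$.

**Step 1.** Choose $\delta_n\ge0$ with $\delta_n\|x_n-x_{n-1}\|\le\varepsilon_n$. Compute
$$u_n=x_n+\delta_n(x_n-x_{n-1}),\qquad y_n=P_C(u_n-\psi_nAu_n).$$

**Step 2.** If $\psi_n\|Au_n-Ay_n\|\le\|u_n-y_n\|$, put $z_n=y_n-\psi_n(Ay_n-Au_n)$. Otherwise put $z_n=u_n$.

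**Step 3.** Compute $v_n=(1-\beta_n)z_n+\beta_nUz_n$.

**Step 4 (friction).** If $n=2^j$ with $j\ge1$, create the variable $c_{j,n}=x_n$. Compute
$$l_{n+1}=\min\{l_n,v_n\},\qquad h_{n+1}=\max\{h_n,v_n\},\qquad m_n=h_{n+1}-l_{n+1},$$
$$c_{j,n+1}=\operatorname{median}\{v_n-2^{-j}m_n,\ c_{j,n},\ v_n+2^{-j}m_n\}\qquad(1\le j\le J_n).$$
With $d_{0,n}=(l_{n+1}-l_n)+(h_{n+1}-h_n)$ and $d_{j,n}=c_{j,n+1}-c_{j,n}$, put
$$x_{n+1}=v_n-\sum_{j=0}^{J_n}w_jd_{j,n}.\tag{4}$$

**Step 5.** Put $\psi_{n+1}=\min\{\psi_n,\ \phi\|u_n-y_n\|/\|Au_n-Ay_n\|\}$, reading the quotient as $+\infty$ when $Au_n=Ay_n$. Increase $n$ by one and go to Step 1.

**Remark 3.2.**

(i) At each point of $S$, the variable $c_j$ behaves like a weight tied to $v_n$ by a rope of length $2^{-j}m_n$. It moves only when the rope is taut, and (4) is the reaction on the iterate. Any persistent oscillation drags one of the weights and so loses energy.

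(ii) Step 4 evaluates neither $A$, $U$ nor $P_C$. It stores $J_n+2$ auxiliary functions and uses only pointwise operations. It therefore makes sense in every $L^p$, for any input sequence $(v_n)$.

## 4 Convergence analysis

We first treat Steps 1–3, and then study Step 4 on its own.

**Lemma 4.1.** *Under Conditions A and B, $\psi_n$ decreases to a limit $\psi>0$, and*

$$\|v_n-q\|\le\|x_n-q\|+\varepsilon_n,\quad\forall n\ge1,\ q\in\Omega.\tag{5}$$

*Moreover, there are $\sigma>0$ and $n_0$ such that, for $n\ge n_0$ and all $q\in\Omega$, we have $\|z_n-y_n\|\le\|u_n-y_n\|$ and*

$$\|v_n-q\|^2\le\|u_n-q\|^2-\sigma\big(\|u_n-y_n\|^2+\|z_n-Uz_n\|^2\big).\tag{6}$$

**Proof.** By induction, $\psi_n\ge\min\{\psi_1,\phi/L\}$. Both branches of Step 2 give $\|z_n-q\|\le\|u_n-q\|$, the first by Lemma 2.3(a). Lemma 2.3(b) then gives (5). By Step 5,

$$\psi_n\|Au_n-Ay_n\|\le\phi\frac{\psi_n}{\psi_{n+1}}\|u_n-y_n\|,$$

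and $\phi\psi_n/\psi_{n+1}\to\phi<1$. Hence the first branch is used for all large $n$. The remaining assertions follow from Lemma 2.3 and (B2). □

The next two lemmas are pointwise, so all variables in them are real numbers. The inputs $v_n$ are arbitrary, and the other variables are produced by Step 4 from $l_1=h_1=x_1$. For a convex $C^1$ function $\Phi$, write $B(t,x)=\Phi(t)-\Phi(x)-\Phi'(x)(t-x)\ge0$. The energy lost in Step 4 is

$$\begin{aligned}g_n={}&\Phi(v_n)-\Phi(x_{n+1})+w_0\big[\Phi(l_n)-\Phi(l_{n+1})+\Phi(h_n)-\Phi(h_{n+1})\big]\\&+\sum_{j=1}^{J_n}w_j\big[\Phi(c_{j,n})-\Phi(c_{j,n+1})\big].\end{aligned}$$

**Lemma 4.2.** *The numbers $x_n$ and $c_{j,n}$ lie in $[l_n,h_n]$, and*

$$g_n\ge\frac12B(v_n,x_{n+1})+\sum_{j=1}^{J_n}w_j\gamma_{j,n}.\tag{7}$$

*Here $\gamma_{j,n}=\int_{I}\big[\Phi'(t+2^{-j}m_n)-\Phi'(t)\big]dt\ge0$ for an interval $I$ of length $|d_{j,n}|$, empty if $d_{j,n}=0$, on which both arguments of $\Phi'$ lie between $c_{j,n}$ and $v_n$.*

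**Proof.** Drop the index $n$ and let $W=\sum_{j=0}^{J_n}w_j\le1/2$. By (4),

$$x_{n+1}=(1-W)v+\sum_{j\ge0}w_j(v-d_j).\tag{8}$$

The number $v-d_0$ is the point of $[l_n,h_n]$ nearest to $v$. For $j\ge1$, both $c_j+d_j$ and $v-d_j$ lie between $c_j$ and $v$. The first assertion follows by induction.

The cases $v<l_n$, $v\in[l_n,h_n]$ and $v>h_n$ all give
$$\Phi(l_{n+1})-\Phi(l_n)+\Phi(h_{n+1})-\Phi(h_n)=\Phi(v)-\Phi(v-d_0).$$
Hence

$$g_n=\Big[(1-W)\Phi(v)+\sum_{j\ge0}w_j\Phi(v-d_j)-\Phi(x_{n+1})\Big]+\sum_{j\ge1}w_j\gamma_j,$$

where $\gamma_j=\Phi(v)-\Phi(v-d_j)-\Phi(c_j+d_j)+\Phi(c_j)$. By (8), the bracket equals
$$(1-W)B(v,x_{n+1})+\sum_{j\ge0} w_jB(v-d_j,x_{n+1})\ge\tfrac12B(v,x_{n+1}).$$

If $d_j>0$, then $v=c_j+d_j+2^{-j}m$, and $\gamma_j$ is the stated integral over $I=[c_j,c_j+d_j]$. If $d_j<0$, then $c_j=v+|d_j|+2^{-j}m$, and we take $I=[v,v+|d_j|]$. If $d_j=0$, then $\gamma_j=0$. □

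**Lemma 4.3.** *Let $r>s\ge2$ and $v_0=x_1$. Suppose that $M=\sup_nm_n$ is finite, and put*

$$\Lambda=\sum_{n\ge1}\sum_{j=1}^{J_n}w_j(2^{-j}m_n)^{s-1}|d_{j,n}|.$$

*Then $V_r\big((v_n)_{n\ge0}\big)^r\le\kappa(M^r+M^{r-s}\Lambda)$, where $\kappa$ depends only on $r$ and $s$.*

**Proof.** Set $m_0=0$. Then $m_n$ is the diameter of $\{v_0,\dots,v_n\}$, so it is nondecreasing. Fix $0\le n_0<\dots<n_N$ and put

$$t_k=m_{n_k},\qquad\lambda_k=|v_{n_k}-v_{n_{k-1}}|\le t_k.$$

If $\lambda_k>0$, let $j=j(k)\ge2$ be the integer with

$$4\cdot2^{-j}t_k\le\lambda_k<8\cdot2^{-j}t_k.\tag{9}$$

We divide these indices $k$ into three groups.

*Group 1: $t_{k-1}\le t_k/2$.* Here $\lambda_k\le2(t_k-t_{k-1})$. Thus $\sum\lambda_k\le2M$ and $\sum\lambda_k^r\le(2M)^r$ over this group.

*Group 2: $t_{k-1}>t_k/2$ and $n_{k-1}<2^j$.* Here $n_{k-1}\ge1$, and (9) gives $\lambda_k<8M/n_{k-1}$. The integers $n_{k-1}$ are distinct, so $\sum\lambda_k^r\le2(8M)^r$ over this group.

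*Group 3: $t_{k-1}>t_k/2$ and $n_{k-1}\ge2^j$.* The variable $c_j$ exists throughout $n_{k-1}\le n\le n_k$. For these $n$, Step 4 and (9) give

$$|v_n-c_{j,n+1}|\le2^{-j}m_n,\qquad\frac{\lambda_k}{16}<2^{-j}m_n\le\frac{\lambda_k}4.$$

Consequently
$$\sum_{n_{k-1}<n\le n_k}|d_{j,n}|\ge|c_{j,n_k+1}-c_{j,n_{k-1}+1}|\ge\lambda_k/2.$$
Let $\Lambda_k$ be the part of $\Lambda$ with $n_{k-1}<n\le n_k$. Then $\Lambda_k\ge w_j(\lambda_k/16)^s$, and by (9)

$$\lambda_k^r\le16^s(8M)^{r-s}\,\frac{2^{-j(r-s)}}{w_j}\,\Lambda_k.$$

The fraction is bounded in $j$ because $r>s$. Since $\sum\Lambda_k\le\Lambda$, adding the three groups proves the lemma. □

We can now prove the general principle. It makes no assumption on how $v_n$ is obtained, apart from (10).

**Theorem 4.4.** *Let $1<p<\infty$ and $r>\max\{2,p\}$. Let $x_1,v_1,v_2,\ldots\in L^p(\mu)$, and let $x_{n+1}$ be given by Step 4. Suppose that, for one $q\in L^p(\mu)$ and a summable sequence $\varepsilon_n\ge0$,*

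$$\|v_n-q\|_p\le\|x_n-q\|_p+\varepsilon_n,\quad\forall n\ge1.\tag{10}$$

*Then $x_n$ and $v_n$ converge to the same limit, a.e. and in norm. With $\rho=\|x_1-q\|_p+\sum\varepsilon_n$, we have*

$$\|V_r(x)\|_p\le\kappa_{p,r}\,\rho,\tag{11}$$

*where $\kappa_{p,r}$ depends only on $p$ and $r$. Moreover, for every $N$,*

$$\|x_N-q\|_p^p\le2\rho^p,\qquad\sum_{n=1}^N\big(\|x_n-q\|_p^p-\|v_n-q\|_p^p\big)\le2\rho^p.\tag{12}$$

**Proof.** At each $\omega\in S$ we use Lemma 4.2 with $\Phi(t)=|t-q(\omega)|^p$. Put

$$K=\sup_n\max\{|l_n-q|,|h_n-q|\},\qquad G=\sum_ng_n.$$

**Claim 1.** The bounds (12) hold, $\|K\|_p^p\le12\rho^p$, and $\int G\,d\mu\le(2+2p)\rho^p$.

Define

$$E_n=\|x_n-q\|_p^p+w_0\|l_n-q\|_p^p+w_0\|h_n-q\|_p^p+\sum_{j=1}^{J_n}w_j\|c_{j,n}-q\|_p^p.$$

Let $E_n'$ be the same expression with $v_n$ in place of $x_n$, and let $E_n''=E_n'-\int g_n\,d\mu$. Put $\theta_n=w_j$ if $n+1=2^j$, and $\theta_n=0$ otherwise. Accounting for a newly created variable, we have $E_{n+1}=E_n''+\theta_n\|x_{n+1}-q\|_p^p$. Together with (10), Minkowski's inequality and $g_n\ge0$, this gives

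$$(E_n')^{1/p}\le E_n^{1/p}+\varepsilon_n,\qquad E_n''\le E_n',\qquad E_{n+1}\le(1+\theta_n)E_n''.$$

Now $E_1=\frac43\|x_1-q\|_p^p$ and $\prod(1+\theta_n)\le e^{1/3}$. By induction, $E_n$ and $E_n'$ are at most $\frac43e^{1/3}\rho^p\le2\rho^p$. Telescoping yields

$$\sum_{n=1}^N\Big(\|x_n-q\|_p^p-\|v_n-q\|_p^p+\int g_n\,d\mu\Big)=\sum_{n=1}^N(E_n-E_n'')\le E_1+2\rho^p\sum_n\theta_n\le2\rho^p.$$

This proves (12). The bound on $G$ follows because
$$\|v_n-q\|_p^p-\|x_n-q\|_p^p\le p\|v_n-q\|_p^{p-1}\varepsilon_n\le2p\rho^{p-1}\varepsilon_n.$$

The intervals $[l_n,h_n]$ increase, so $\max\{|l_n-q|,|h_n-q|\}$ increases to $K$. The integral of its $p$th power is at most $E_n/w_0\le12\rho^p$, and monotone convergence applies.

**Claim 2.** Let $s=\max\{2,p\}$, $Q=\sum_n|v_n-x_{n+1}|^s$ and $Z=K+G^{1/p}$. Then $Q+\Lambda\le\kappa_pZ^s$ a.e., for a constant $\kappa_p$.

We may assume $0<K<\infty$, since $Q=\Lambda=0$ where $K=0$. For $q-K\le a\le b\le q+K$,

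$$\Phi'(b)-\Phi'(a)\ge\eta_pK^{p-s}(b-a)^{s-1}.\tag{13}$$

For $p\le2$ this holds with $\eta_p=p(p-1)$, by integrating $\Phi''$. For $p\ge2$ it is the standard inequality with $\eta_p=p2^{2-p}$.

By Lemma 4.2, all the variables lie in $[q-K,q+K]$. Thus (13) gives

$$B(v_n,x_{n+1})\ge\frac{\eta_p}sK^{p-s}|v_n-x_{n+1}|^s,\qquad\gamma_{j,n}\ge\eta_pK^{p-s}(2^{-j}m_n)^{s-1}|d_{j,n}|.$$

Summing (7) over $n$, we obtain $Q+\Lambda\le(2s/\eta_p)K^{s-p}G\le(2s/\eta_p)Z^s$.

**Claim 3.** Inequality (11) and the convergence assertions hold.

Since $M\le2K\le2Z$, Lemma 4.3 and Claim 2 bound $V_r(v)$ by a constant times $Z$. Since $x_1=v_0$ and $r>s$,

$$V_r(x)\le V_r(v)+2Q^{1/s}.$$

So $V_r(x)$ is also at most a constant times $Z$, and Claim 1 gives (11). In particular, $x_n$ converges a.e. As $Q<\infty$ a.e., $v_n$ has the same limit. Both sequences are dominated by $|q|+K\in L^p$, so they converge in norm. □

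**Theorem 4.5.** *Assume Conditions A and B. Then the sequence $\{x_n\}$ of Algorithm 3.1 converges in norm and a.e. to a point $x^*\in\Omega$. For every $r>2$,*

$$\Big\|\sup_n|x_n-x_1|\Big\|\le\|V_r(x)\|\le\kappa_{2,r}\Big(\operatorname{dist}(x_1,\Omega)+\sum_n\varepsilon_n\Big).\tag{14}$$

*Furthermore, $\sum_n\big(\|u_n-y_n\|^2+\|z_n-Uz_n\|^2\big)<\infty$.*

**Proof.** By (5), Theorem 4.4 applies with $p=2$ and any $q\in\Omega$. It gives a limit $x^*$ and, on taking the infimum over $q$, the bound (14). We have

$$\|u_n-q\|^2\le\|x_n-q\|^2+\varepsilon_n(2\|x_n-q\|+\varepsilon_n),$$

and the last term is summable. Hence (6) and (12) give the final assertion.

It follows that $u_n$, $y_n$ and $z_n$ tend to $x^*$ in norm, and that $z_n-Uz_n\to0$. By (A3), $Ux^*=x^*$. Passing to the limit in Step 1 gives $x^*=P_C(x^*-\psi Ax^*)$ with $\psi>0$. Thus $x^*\in VI(C,A)$. □

**Theorem 4.6.** *Assume Conditions A and B with $\varepsilon_n=0$, and put $R(x)=\|x-P_C(x-Ax)\|$. Suppose that, for some $\nu>0$ and all $x$ near the limit $x^*$,*

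$$\operatorname{dist}(x,\Omega)\le\nu\big(R(x)+\|x-Ux\|\big).\tag{15}$$

*Then $\|x_n-x^*\|=O(\zeta^n)$ for some $\zeta\in(0,1)$.*

**Proof.** Here $u_n=x_n$. The vector $(x_n-y_n)/\psi_n-Ax_n$ is normal to $C$ at $y_n$, so nonexpansiveness of $P_C$ gives $R(y_n)\le(1/\psi+L)\|x_n-y_n\|$. The function $R$ is Lipschitz, and (15) applies at $z_n$ for large $n$. Hence $\operatorname{dist}(v_n,\Omega)$ and $\|v_n-x_n\|$ are both at most a constant times $\|x_n-y_n\|+\|z_n-Uz_n\|$. By (6), there is $\sigma'\in(0,1/2]$ such that, for all large $n$ and all $q\in\Omega$,

$$\|v_n-q\|^2\le\|x_n-q\|^2-\sigma'\big(\|v_n-x_n\|^2+\operatorname{dist}^2(v_n,\Omega)\big).\tag{16}$$

Put $\Delta_n=\|v_n-x_n\|^2+\operatorname{dist}^2(v_n,\Omega)+\|v_n-x_{n+1}\|^2$. Fix a large $N$ and $q\in\Omega$, and define

$$l^*=l_{N+1}+q-v_N,\qquad h^*=h_{N+1}+q-v_N,\qquad c_j^*=\begin{cases}c_{j,N+1}+q-v_N,&j\le J_N,\\q,&j>J_N.\end{cases}$$

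Then $l^*\le q\le h^*$, and $|c_j^*-q|\le2^{-j}m_n$ for $n\ge N$. For $n>N$ let

$$F_n=\|x_n-q\|^2+w_0\|l_n-l^*\|^2+w_0\|h_n-h^*\|^2+\sum_{j=1}^{J_n}w_j\|c_{j,n}-c_j^*\|^2.$$

After $x_n$ has been replaced by $v_n$, the updates in Step 4 change this expression by

$$-\int g_n\,d\mu+2w_0\langle l_{n+1}-l_n,q-l^*\rangle+2w_0\langle h_{n+1}-h_n,q-h^*\rangle+2\sum_{j=1}^{J_n}w_j\langle d_{j,n},q-c_j^*\rangle.$$

The second and third terms are nonpositive. For $\Phi(t)=(t-q)^2$ we have $B(t,x)=(t-x)^2$ and
$$\gamma_{j,n}=2\cdot2^{-j}m_n|d_{j,n}|\ge2d_{j,n}(q-c_j^*).$$
By (7), the change is therefore at most $-\frac12\|v_n-x_{n+1}\|^2$. Combining this with (16) gives

$$F_{n+1}\le(1+\theta_n)(F_n-\sigma'\Delta_n).$$

Since $\prod(1+\theta_n)\le2$, it follows that $\sigma'\sum_{n>N}\Delta_n\le2F_{N+1}$. Also,

$$F_{N+1}\le2\|x_{N+1}-q\|^2+\|v_N-q\|^2\le4\|x_{N+1}-v_N\|^2+5\|v_N-q\|^2.$$

Taking the infimum over $q$ gives $\sum_{n>N}\Delta_n\le(10/\sigma')\Delta_N$ for all large $N$. So the tails of $\sum\Delta_n$ decrease geometrically. As $\|x_{n+1}-x_n\|^2\le2\Delta_n$, the theorem follows. □

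**Corollary 4.7.** *Let $1<p<\infty$, and let $T_n:L^p(\mu)\to L^p(\mu)$ be quasi-nonexpansive mappings with a common fixed point. Take $v_n=T_nx_n$ in Step 4. Then $x_n$ converges in norm and a.e. Its limit is fixed by every continuous mapping that occurs infinitely often among the $T_n$.*

**Proof.** By Theorem 4.4, $x_n$ and $T_nx_n$ have the same limit. Pass to the limit along the indices where the given mapping occurs. □

**Remark 4.8.** These results compare with earlier work as follows.

(i) Condition A holds for all operators $A$ and $U$ admitted in [1].

(ii) The scheme (3) generally cannot converge linearly. If $q$ is its limit, its last line and the estimates of [1] give, for large $n$,
$$\alpha_n\|\gamma f(u_n)-Dq\|\le\|x_{n+1}-q\|+\|x_n-q\|+o(\alpha_n).$$
Hence $\sum\|x_n-q\|=\infty$ unless $\gamma f(q)=Dq$.

(iii) Like the principle in [8], Theorem 4.4 turns Fejér monotone steps into a strongly convergent method. It also gives a.e. convergence and the bound (11), and it holds outside Hilbert space.

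(iv) Without friction, the norm convergence in Corollary 4.7 fails already for products of three orthogonal projections [23].

## 5 Examples showing sharpness

In this section $H=L^2[0,1]$, $C=H$ and $A=0$. Let $\mathcal U$ be the class of proximal mappings

$$\operatorname{prox}_f(y)=\operatorname*{argmin}_x\big\{f(x)+\tfrac12\|x-y\|^2\big\}$$

of continuous convex functions $f:H\to\mathbb R$ that attain their minimum. These mappings are firmly nonexpansive, and $F(\operatorname{prox}_f)=\operatorname{argmin}f$. They satisfy Condition A and the operator assumptions of [1].

A *deterministic method* chooses at step $n$ a query $y_n\in H$, receives $Uy_n$, and outputs $x_n\in H$. Its queries and outputs may be arbitrary functions of the answers received so far.

**Lemma 5.1.** *Suppose that after each query $y_n$ we select a nonempty closed convex set $O_n\subset O_{n-1}$ with $y_n\notin O_n$, where $O_0=H$. There is a rule for giving answers $z_n$, depending only on $(y_i,O_i)_{i\le n}$, with the following property. Whenever $\bigcap O_n\ne\emptyset$, some $U\in\mathcal U$ satisfies $F(U)=\bigcap O_n$ and $Uy_n=z_n$ for all $n$.*

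**Proof.** Put $f_0=0$, and suppose inductively that $f_i(z_i)>0$ for $1\le i<n$. Let $\eta_n$ be the largest number in $(0,1]$ with $\eta_n\operatorname{dist}^2(z_i,O_n)\le f_i(z_i)$ for all these $i$. Define

$$f_n=\max\{f_{n-1},\ \eta_n\operatorname{dist}^2(\cdot,O_n)\},\qquad z_n=\operatorname{prox}_{f_n}(y_n).$$

If $f_n(z_n)=0$, then $z_n\in O_n$ and $0\le f_n\le\|\cdot-z_n\|^2$. Thus $f_n$ has zero derivative at $z_n$, which forces $y_n=z_n\in O_n$, a contradiction. So the induction continues.

Let $f=\sup f_n$ and $q\in\bigcap O_n$. Then $f$ is convex and $0\le f\le\|\cdot-q\|^2$, so $f$ is continuous. Its zero set is $\bigcap O_n$. Finally, $f\ge f_i$ everywhere, with equality at $z_i$. Hence $\operatorname{prox}_f(y_i)=z_i$. □

**Theorem 5.2.** *Consider any deterministic method.*

(a) *If, for every $U\in\mathcal U$, its outputs converge in measure to some fixed point of $U$, then $V_2(x)=\infty$ a.e. for some $U\in\mathcal U$.*

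(b) *If, for every $U\in\mathcal U$, its outputs converge in measure to the minimum-norm fixed point of $U$, then $x_n$ diverges a.e. for some $U\in\mathcal U$.*

**Proof.** For (a), let $(e_i)_{i\ge1}$ be the Walsh orthonormal basis, which contains the Rademacher functions, and take $(\alpha_k)$ from Lemma 2.5. The numbers $a_i$ will be chosen below. For (b), take $(e_i)$ and $(a_i)$ from Lemma 2.4.

To *activate* coordinate $i$ means to assign it the interval $I_i=[a_i,a_i+2^{-i}]$. After each query $y_n$, replace every active interval $I_i$ by its closed left third if that third misses $\langle y_n,e_i\rangle$, and by its closed right third otherwise. Put

$$O_n=\{x:\langle x,e_i\rangle\in I_i\text{ for all active }i\},$$

and answer as in Lemma 5.1. Coordinates are activated in increasing order, in stages $k=1,2,\dots$

- In (a), stage $k$ begins by choosing an inactive index $i_k$ such that $e_{i_k}$ is a Rademacher function. We activate all remaining coordinates up to $i_k$, and then one more before each query. We set $a_{i_k}=\alpha_k$, and $a_i=0$ for every other coordinate activated in this stage.
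- In (b), stage $k$ begins by activating coordinate $k$, and activates no other.

To decide when stage $k$ ends, imagine continuing it forever. The total length of the active intervals would tend to zero. The set $\bigcap O_n$ would be a single point in (a). In (b) it would be the affine subspace obtained by fixing the first $k$ coordinates. In both cases, let $q_k$ be its element of minimum norm.

By Lemma 5.1, this continuation is a run of the method on a member of $\mathcal U$, so its outputs converge in measure to $q_k$. We can therefore end stage $k$ at a time $n_k>n_{k-1}$ when the active intervals have total length at most $2^{-k}$ and

$$\mu\{|x_{n_k}-q_k|>2^{-k}\}\le2^{-k}.\tag{17}$$

Let $N_k\ge k$ be the number of coordinates active at that time.

Now carry out all the stages. The intervals of coordinate $i$ shrink to a point $b_i$ with $|b_i-a_i|\le2^{-i}$. Thus $\sum b_ie_i\in\bigcap O_n$. By Lemma 5.1, the whole construction is a run of the method on a single $U\in\mathcal U$.

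For $i\le N_k$, both $b_i$ and $\langle q_k,e_i\rangle$ lie in the interval $I_i$ held at time $n_k$. For $i>N_k$, we have $|\langle q_k,e_i\rangle|\le2^{-i}$. Since $q_k$ lies in the closed span of the $e_i$,

$$\Big\|q_k-\sum_{i\le N_k}b_ie_i\Big\|\le2^{1-k}.$$

Together with (17) and the Borel–Cantelli lemma, this gives $\sum_k\big|x_{n_k}-\sum_{i\le N_k}b_ie_i\big|<\infty$ a.e. Also, $\sum_i|b_i-a_i||e_i|<\infty$ a.e. Consequently the sequence

$$x_{n_k}-\sum_{i\le N_k}a_ie_i,\qquad k\ge1,$$

has finite total variation at almost every point.

In (a), the subtracted sums equal $\sum_{l\le k}\alpha_le_{i_l}$, and the $e_{i_l}$ are independent symmetric signs. By Lemma 2.5, these sums have infinite $2$-variation a.e. In (b), they are the partial sums in Lemma 2.4, and they diverge a.e. In each case $(x_{n_k})$ inherits the property. □

**Example 5.3.** Take the scheme (3) with the parameters of the numerical section of [1], where $f(x)=x/5$, $D=I/3$ and $\gamma=1$. By [1, Theorem 4.4], it converges in norm to the minimum-norm solution. By Theorem 5.2(b), there is a firmly nonexpansive $U$ on $L^2[0,1]$ for which its iterates diverge at almost every point.

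**Remark 5.4.** Approximate selection remains possible. Let $\xi_n\to q\in\Omega$ in norm be produced by any method, and let $\eta>0$. Run Algorithm 3.1 with $\varepsilon_n=0$ alongside it, restarting from $\xi_n$ whenever $\xi_n$ is farther than $\eta$ from the latest starting point. There are finitely many restarts, and the last starting point is within $\eta$ of $q$. By Theorem 4.5 and (12), the iterates converge a.e. to a solution within $\sqrt2\,\eta$ of $q$.

## 6 Conclusion

Under Conditions A and B, replacing viscosity by friction makes the self-adaptive inertial Tseng's method converge in norm and almost everywhere in $L^2$, with no order assumption on the operators. The method stores $O(\log n)$ auxiliary functions, and its limit is not prescribed in advance. For deterministic methods on $L^2[0,1]$, the range $r>2$ in (14) cannot be enlarged, and the minimum-norm solution cannot always be reached almost everywhere. We have not determined the optimal variation exponent in $L^p$ for $p\ne2$, and we report no numerical experiments.
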